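\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Fully First-Order Hypergradients without Active-Set Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
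Backpropagation through a convex optimization layer requires the hypergradient
of a constrained bilevel problem. Zhao et al.\ compute it to accuracy $\epsilon$
with $O(\log(1/\epsilon))$ gradient calls, provided that the active constraints
are identified exactly. We remove this hypothesis, for general smooth convex
constraints. With $m$ layer parameters, a deterministic algorithm makes
$O(\log(m/(\epsilon\delta p)))$ first-order calls and is $\epsilon$-close to the
true hypergradient outside a fraction $p$ of every ball of radius $\delta$. The
bound involves no complementarity margin and is independent of the numbers of
lower-level variables and constraints. We also prove that an exceptional set is
unavoidable and that the bound is optimal in $m,\epsilon,\delta,p$, even for
randomized algorithms. The main tool is a dimension-free regularity estimate for
parametric convex programs: constraints that are hard to classify contribute
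little, on average, to the derivative of the solution.
\end{abstract}

\section{Introduction}
An optimization layer maps a parameter $x$ to the solution $y^*(x)$ of a convex
program \cite{ak17,aab19}. Training needs the gradient of a loss
$F(x)=f(x,y^*(x))$. Zhao, Mo, Ho, Amos and Wang \cite{zhao} obtain it without
Hessians. They turn the active constraints into linear equalities, perturb the
resulting \emph{ghost problem}, and take a finite difference. Their main theorem
gives accuracy $\epsilon$ in $O(\log(1/\epsilon))$ gradient calls.

That theorem assumes that the active set is identified correctly. An approximate
solver cannot ensure this, because it cannot tell a tiny multiplier from a tiny
slack. Randomizing $x$ does not resolve the ambiguity, since a constraint can be
nearly degenerate throughout a ball. For nonlinear constraints, \cite{zhao} also
assumes an oracle for primal and dual solutions with the correct active set.

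We show that the ghost problem can be built from a guessed active set. The guess
may be wrong at every $x$, and the output is still close to $\nabla F(x)$ for
most $x$. The guarantee concerns each individual output and the gradient of the
original objective. It is therefore stronger than a bound on the bias relative
to the gradient of a smoothed objective.

The paper makes three contributions.
\begin{itemize}
\item We bound the mean-square effect of misclassified constraints on the
hypergradient by a power of the solver accuracy, uniformly in the number of
constraints (Theorem~\ref{thm:robust}).
\item We obtain a hypergradient oracle that makes
$O(\log(m/(\epsilon\delta p)))$ first-order calls for general convex constraints,
with no active-set or dual oracle (Theorem~\ref{thm:main}). When the active set
is supplied, it has the pointwise guarantee of \cite{zhao}.
\item We prove a matching lower bound, and show that without the active set no
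finite budget suffices at every point (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{First-order oracles for an $\epsilon$-accurate hypergradient.
$^\dagger$Outside a fraction $p$ of every $\delta$-ball.}
\begin{tabular}{llll}
\toprule
Result & Inequalities & Extra information & First-order calls\\
\midrule
Kornowski et al.\ \cite{kpw} & linear & exact multiplier & $\tilde O(1/\epsilon)$\\
Zhao et al.\ \cite{zhao} & linear & active set & $O(\log(1/\epsilon))$\\
Zhao et al.\ \cite[App.~D]{zhao} & convex & active set, primal--dual oracle & counts oracle solves\\
This paper$^\dagger$ & convex & none & $\Theta(\log(m/(\epsilon\delta p)))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\paragraph{Differentiable optimization.}
Standard layers differentiate the KKT system \cite{ak17,aab19}. Perturbation
methods replace this step by a second solve \cite{domke,lpgd}. For piecewise
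smooth contractions, Bolte et al.\ \cite{bpv} and Grazzi et al.\ \cite{gps} prove
linear convergence of approximate derivatives. The non-asymptotic bounds of
\cite{gps} contain the inverse of a radius within which no new piece becomes
active. Smoothness and conditioning do not bound this radius from below. Jiang
et al.\ \cite{jhhz} show that assuming strict complementarity at every $x$,
together with linear independence, forces the active set to be constant.

\paragraph{First-order bilevel optimization.}
Kornowski et al.\ \cite{kpw} give a logarithmic-cost finite-difference oracle
for linear equalities, to which \cite{zhao} reduces inequalities. Our backward
pass is the one in \cite{zhao}; what is new is its analysis when the active set
is wrong. Other approaches change the lower-level problem, by a random linear
term \cite{khanduri} or a barrier \cite{hg}. The closest result is
\cite[App.~F]{zhao}. It avoids identification for linear constraints by
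randomizing every right-hand side, so its guarantee concerns a different
objective and depends on the number of constraints.

\paragraph{Regularity of solution maps.}
Robinson's theory \cite{robinson} gives Lipschitz continuity of the solution, but
no modulus of continuity for its derivative. Counting pieces is unpromising, as
a parametric quadratic program can have exponentially many \cite{my}. Our
estimate is in the spirit of Meyers' small gain of regularity for elliptic
equations \cite{meyers}, and its proof uses Widman's hole-filling iteration
\cite{widman}. Estimates between consecutive zeros of a function, and double
integrals pairing its positive and negative parts, are familiar from the study
of truncation in fractional Sobolev spaces \cite{bm,mn}.

\section{Problem Statement}
Let $\cX\subseteq\R^m$ be open and convex. For $x\in\cX$ define
\begin{equation}
F(x)=f(x,y^*(x)),\qquad
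y^*(x)=\argmin_{y\in\R^d}\{g(x,y): h(x,y)\le0,\ e(x,y)=0\}.\tag{P}\label{P}
\end{equation}
We stack the constraints as $c=(h,e)$, with index sets $\cI$ for inequalities and
$\cE$ for equalities. The Lagrangian is $\cL=g+\ip{\lambda}{c}$, and
$\lambda^*(x)$ is the optimal multiplier. At $(x,y^*(x),\lambda^*(x))$ we write
\[
A=D_xc,\qquad B=D_yc,\qquad H=\nabla^2_{yy}\cL,\qquad P=D_x\nabla_y\cL .
\]
A subscript $S$ selects rows or entries. All norms are Euclidean norms or the
induced operator norms, and $t^\pm=\max\{\pm t,0\}$.

One \emph{first-order call} returns the values and first derivatives of $f,g,c$
at one point. We count these calls. Linear algebra and projections onto polyhedra
built from the returned data are not charged.

\section{Bilevel Reformulation with an Inexact Active Set}
\subsection{Regularity Assumptions}
\begin{assumption}\label{ass}
For a known $\beta\ge1$, the following hold on $\cX\times\R^d$.
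\begin{enumerate}
\item Upper level: $f$ and $\nabla f$ are $\beta$-Lipschitz.
\item Lower level: $\nabla g$ and $\nabla^2g$ are $\beta$-Lipschitz, and
$g(x,\cdot)$ is $\beta^{-1}$-strongly convex.
\item Constraints: $c$, $Dc$ and $D^2c$ are $\beta$-Lipschitz, each
$h_i(x,\cdot)$ is convex, and $e(x,\cdot)$ is affine.
\item For every $x\in\cX$ there is a KKT pair with
$\|y^*\|,\|\lambda^*\|\le\beta$. The set
$\cN(x)=\{i:c_i(x,y^*)\ge-1/\beta\}$ satisfies
$\|B_{\cN(x)}^\top w\|\ge\|w\|/\beta$ for all $w$.
\end{enumerate}
\end{assumption}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\beta$, and do so
polynomially.

\begin{remark}
Assumption~\ref{ass} is a quantitative form of the setting of \cite{zhao}. A
Lipschitz Hessian is used in Appendix~A of that paper, and some such condition is
necessary (Remark~\ref{rem:hess}). Items 3 and 4 parallel the conditions in its
Appendix~D, except that we measure $c$ as a vector-valued map and state the
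linear independence constraint qualification (LICQ) for nearly active rows. If
ordinary LICQ holds at each solution, then by continuity of $(y^*,\lambda^*)$
item 4 holds on every compact set for some $\beta$. It places no lower bound on
slacks or multipliers. For the constraints $y\ge0$, for example, the rank
condition holds with $\beta=1$.
\end{remark}

\subsection{Active-Set Reduction with Misclassified Constraints}\label{sec:red}
For $i\in\cI$ define the \emph{signed margin}
\[
z_i(x)=\lambda_i^*(x)+h_i(x,y^*(x)).
\]
By complementarity, $z_i^+$ is the multiplier and $z_i^-$ is the slack. A
\emph{working set} at $x$ is a set $S$ with $\cE\subseteq S\subseteq\cN(x)$. Put
\begin{equation}\label{eq:gamma}
K_S=\begin{pmatrix}H&B_S^\top\\ B_S&0\end{pmatrix},\qquad
K_S\binom{u}{w}=-\binom{\nabla_yf}{0},\qquad
\Gamma_S(x)=\nabla_xf+P^\top u+A_S^\top w .
\end{equation}
Thus $\Gamma_S$ is the hypergradient of the ghost problem of \cite{zhao} when $S$
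is used as the active set. It appears only in the analysis.

\begin{definition}
The constraints \emph{misclassified} by a working set $S$ are
\[
M(S)=\{i\in\cI\setminus S:z_i(x)>0\}\cup\{i\in\cI\cap S:z_i(x)<0\}.
\]
We call $S$ \emph{correct} if $M(S)=\emptyset$, and \emph{$r$-admissible} if
$\|z_{M(S)}(x)\|\le r$.
\end{definition}

At a given $x$, one misclassified constraint can change $\Gamma_S$ by a constant,
however small its margin. The next theorem shows that this is rare, even when $S$
is chosen adversarially at each $x$. Note that $F$ is Lipschitz
(Lemma~\ref{lem:sens}), so $\nabla F$ exists almost everywhere.

\begin{theorem}[Approximate active-set equivalence]\label{thm:robust}
Under Assumption~\ref{ass} there is $\alpha\in[1/C,1]$, depending only on $\beta$,
with the following property. If $x$ is uniform in a closed ball of radius
$\delta\le1$ contained in $\cX$, then for every $r\in(0,1]$,
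\[
\E\max_{S\ r\text{-admissible at }x}\|\Gamma_S(x)-\nabla F(x)\|^2
\le\frac{Cm^2}{\delta}\,r^\alpha .
\]
\end{theorem}

The proof, in Appendices~\ref{app:A} and~\ref{app:B}, works on line segments.
There the error is at most $C\|z'_{M(S)}\|$, so only margins that are small and
move quickly matter. The KKT conditions imply that $z'$ can oscillate only as far
as the margins change sign. Conversely, a moving margin can return to zero often
only if its derivative oscillates. Together these facts show that the energy of
$z'$ near the zeros of $z$ decays geometrically across scales.

\subsection{Finite-Difference Hypergradient Approximation}\label{sec:fd}
Algorithm~\ref{alg} guesses the active set from the signs of the estimated
margins. Any solver of the stated accuracy can be used in lines 2 and 5.
Appendix~\ref{app:C} specifies solvers that attain our call count.

\begin{algorithm}[h]
\caption{Hypergradient oracle with a guessed active set}\label{alg}
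\begin{algorithmic}[1]
\State \textbf{Input:} $x\in\cX$, perturbation $\tau>0$.
\State Find $\hat y$ with $\|\hat y-y^*(x)\|\le\tau^2$. Let $\hat A,\hat B,\hat q$
be $D_xc,D_yc,\nabla_yf$ at $(x,\hat y)$.
\State Let $N=\{i:c_i(x,\hat y)\ge-1/(2\beta)\}$. Set
$\hat\lambda_N=-(\hat B_N^\top)^\dagger\nabla_yg(x,\hat y)$ and $\hat\lambda_i=0$
for $i\notin N$. Replace $\hat\lambda_i$ by $\hat\lambda_i^+$ for $i\in\cI$.
\State Set $S=\cE\cup\{i\in\cI:\hat\lambda_i+h_i(x,\hat y)>0\}$.
\State Let $\phi(y)=\cL(x,y,\hat\lambda)+\tau\ip{\hat q}{y}$. In the affine space
$\{y:\hat B_S(y-\hat y)=0\}$, find a point $\tilde y$ within $\tau^2$ of the
minimizer of $\phi$ on that space. Set
$\nu=-(\hat B_S^\top)^\dagger\nabla\phi(\tilde y)$.
\State \textbf{Output:} $\tilde\nabla F(x)=\nabla_xf(x,\hat y)+\tau^{-1}\big[
\nabla_x\cL(x,\tilde y,\hat\lambda)-\nabla_x\cL(x,\hat y,\hat\lambda)
+\hat A_S^\top\nu\big]$.
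\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{ass}, for $\tau\le1/C$, Algorithm~\ref{alg} can be run
deterministically with $O(\log(1/\tau))$ first-order calls at every $x\in\cX$.
\begin{enumerate}
\item[(a)] If $x$ is uniform in any closed ball of radius $\delta\le1$ in $\cX$,
then
\begin{equation}\label{eq:mse}
\E\|\tilde\nabla F(x)-\nabla F(x)\|^2\le\frac{Cm^2}{\delta}\,\tau^\alpha .
\end{equation}
Hence, for $\epsilon,p\in(0,1/4]$, a suitable $\tau$ gives
$\|\tilde\nabla F(x)-\nabla F(x)\|\le\epsilon$ outside a fraction $p$ of every
such ball, using
\[
O\Big(\log\frac{m}{\epsilon\,\delta\,p}\Big)\quad\text{first-order calls.}
\]
\item[(b)] If a correct working set is found or supplied in line 4, and
$(y^*,\lambda^*)$ is differentiable at $x$, then
$\|\tilde\nabla F(x)-\nabla F(x)\|\le C\tau$.
\end{enumerate}
\end{theorem}

Part (b) recovers the main theorem of \cite{zhao}, since the locally constant
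active set assumed there makes $(y^*,\lambda^*)$ differentiable. It also extends
the gradient count to nonlinear constraints. Part (a) needs no identification.
It also gives a guarantee at any prescribed $x_0$: run at a random point of the
$\delta$-ball around $x_0$, the algorithm returns, with probability at least
$1-p$, a vector within $\epsilon$ of the Goldstein $\delta$-subdifferential of
$F$ at $x_0$.

Theorem~\ref{thm:robust} also covers the plain perturbation estimator
\cite{domke,lpgd}, which keeps all the inequalities.

\begin{corollary}\label{cor:plain}
Let $q=\nabla_yf(x,y^*)$, and let $(y_s,\lambda_s)$ be the KKT pair of the
lower-level problem with objective $g(x,y)+s\ip qy$. Under Assumption~\ref{ass},
for $\tau\le1/C$, the bound \eqref{eq:mse} also holds for the estimator
\[
\nabla_xf(x,y^*)+\tau^{-1}\big[\nabla_x\cL(x,y_\tau,\lambda_\tau)
-\nabla_x\cL(x,y^*,\lambda^*)\big].
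\]
\end{corollary}

\section{Optimality of the Oracle}\label{sec:low}
Zhao et al.\ \cite[App.~F]{zhao} observe that no continuous estimator is
uniformly accurate. The next theorem applies to all algorithms with a bounded
number of calls.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let $\cX$ be
the open ball of radius $2$ about $0\in\R^m$. Consider a randomized algorithm that
makes at most $T\ge1$ first-order calls, and the instances that satisfy
Assumption~\ref{ass} with $\beta=5$, $d=1000T+1$ and at most one linear
constraint.
\begin{enumerate}
\item[(a)] Let $\epsilon,p\in(0,1/4]$ and $\delta\le1$, and let $x$ be uniform in
the $\delta$-ball about $0$. If on every instance the output is within $\epsilon$
of $\nabla F(x)$ with probability at least $1-p$, then
$T\ge c_1\log\frac{m}{\epsilon\delta p}-c_2$.
\item[(b)] On some instance whose active set is constant near $0$, the error at
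$x=0$ is at least $1/2$ with probability at least $0.49$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
Logarithmic-cost hypergradients do not require active-set identification, even
for nonlinear convex constraints. Without it, accuracy must be given up on a small
set of parameters, and the optimal number of calls is
$\Theta(\log(m/(\epsilon\delta p)))$. We have not optimized the polynomial
dependence on $\beta$, and the best exponent $\alpha$ in
Theorem~\ref{thm:robust} remains open.

\appendix
\section{A Regularity Lemma for Lipschitz Paths}\label{app:A}
For a vector-valued function $\varphi$ on an interval $J$, let $\Var_J(\varphi)$
be the mean over $J$ of $\|\varphi-\bar\varphi\|^2$, where $\bar\varphi$ is the
mean of $\varphi$ over $J$.

\begin{lemma}\label{lem:hole}
Let $I$ be a compact interval of length at most $2$, let $D\ge1$, and let
$z:I\to\R^k$ be $D$-Lipschitz. Suppose that every $J=[a,b]\subseteq I$ with $a<b$
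satisfies
\begin{equation}\label{eq:window}
\Var_J(z')\le D\Big[\frac1{(b-a)^2}\sum_i\big(z_i(a)z_i(b)\big)^-+(b-a)\Big].
\end{equation}
Put $\Psi_r(t)=\max\{\|z'_M(t)\|^2:M\subseteq\{1,\dots,k\},\ \|z_M(t)\|\le r\}$.
Then, for an absolute constant $C_0$ and all $r\in(0,1]$,
\[
\int_I\Psi_r(t)\,dt\le C_0D^3\,r^{1/(100D)} .
\]
\end{lemma}

\begin{proof}
Let $\Delta_i(t)$ be the distance from $t$ to the zero set of $z_i$ in $I$, with
$\Delta_i=\infty$ if that set is empty. For $\rho,R>0$ define
\[
U(\rho)=\sum_i\int_{\{\Delta_i\le\rho\}}(z_i')^2,\qquad
V(R)=\int_{\{a:[a,a+R]\subseteq I\}}\Var_{[a,a+R]}(z')\,da .
\]
The function $U$ is nondecreasing and at most $2D^2$. For a window $J$ of length
$R$, let $\mu=\mu(J)$ be the mean of $z'$ on $J$, and let
$\sigma_i=\int_J(z_i'-\mu_i)^2$. Then $\sum_i\sigma_i=R\Var_J(z')$, and
Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|z_i(t)-z_i(s)-\mu_i(t-s)|\le\sqrt{|t-s|\,\sigma_i}\qquad(s,t\in J).
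\end{equation}

\emph{Step 1: the energy near zeros controls the oscillation at all smaller
scales.} Suppose $z_i(a)z_i(b)<0$. Then $\Delta_i(a)$ and $\Delta_i(b)$ lie in
$(0,b-a]$, and $(z_i(a)z_i(b))^-\le\frac12(z_i(a)^2+z_i(b)^2)$. Since
$\int_\Delta^\infty R^{-3}dR=1/(2\Delta^2)$,
\[
\iint_{0<b-a\le\rho}\frac{(z_i(a)z_i(b))^-}{(b-a)^3}\,da\,db
\le\frac12\int_{\{0<\Delta_i\le\rho\}}\frac{z_i^2}{\Delta_i^2}
\le2\int_{\{\Delta_i\le\rho\}}(z_i')^2 .
\]
To justify the last inequality, note that up to a null set
$\{0<\Delta_i\le\rho\}$ is a countable disjoint union of intervals. Each has a
zero of $z_i$ as an endpoint, and on it $\Delta_i$ is the distance to that
endpoint. On each interval we apply Hardy's inequality
$\int_0^l\varphi^2/t^2\le4\int_0^l(\varphi')^2$, valid when $\varphi(0)=0$.
Together with \eqref{eq:window}, this yields
\begin{equation}\label{eq:s1}
\int_0^\rho V(R)\frac{dR}{R}\le2D\,\big(U(\rho)+\rho\big).
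\end{equation}

\emph{Step 2: the oscillation at one larger scale controls the energy near
zeros.} Fix a window $J$ of length $R$, and let $J_i=J\cap\{\Delta_i\le\rho\}$.
Let $l_i$ be the distance between the first and last zeros of $z_i$ in $J$, with
$l_i=0$ if there are none. By \eqref{eq:cs}, $\mu_i^2l_i\le\sigma_i$. Every point
of $J_i$ is within $\rho$ of a zero in $J$ or of an endpoint of $J$, so
$|J_i|\le l_i+4\rho$. Hence
\[
\int_{J_i}(z_i')^2\le2\sigma_i+2\mu_i^2|J_i|\le4\sigma_i+8\rho\mu_i^2 .
\]
If $J_i\neq\emptyset$, then $\Delta_i\le R+\rho$ on all of $J$. Also
$\mu_i^2\le R^{-1}\int_J(z_i')^2$. So in every case
\[
\int_{J\cap\{\Delta_i\le\rho\}}(z_i')^2
\le4\sigma_i+\frac{8\rho}{R}\int_{J\cap\{\Delta_i\le R+\rho\}}(z_i')^2 .
\]
Sum over $i$, integrate over the left endpoint of $J$, and divide by $R$. Each
point of $I$ receives weight at most $1$. The weight equals $1$ unless the point
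is within $R$ of an endpoint of $I$. Therefore
\begin{equation}\label{eq:s2}
U(\rho)\le4V(R)+\frac{8\rho}{R}\,U(R+\rho)+2D^2R .
\end{equation}
This also holds, trivially, when $R\ge|I|$.

\emph{Step 3: hole filling.} Define $\Theta$ by $\ln(\Theta-1)=16(D+1)$.
Integrate \eqref{eq:s2} against $dR/R$ over $[\rho,(\Theta-1)\rho]$, and apply
\eqref{eq:s1} at scale $\Theta\rho$:
\[
16(D+1)\,U(\rho)\le(8D+8)\,U(\Theta\rho)+(8D+2D^2)\,\Theta\rho .
\]
Thus $U(\rho)\le\frac12U(\Theta\rho)+D\Theta\rho$. Iterating, for $j\ge0$,
\[
U(\Theta^{-j})\le2^{-j}\Big(2D^2+D\Theta\sum_{n\ge1}(2/\Theta)^n\Big)\le6D^2\,2^{-j}.
\]
Put $\omega=1/(50D)$, so that $\omega\le\ln2/\ln\Theta$. By monotonicity,
\begin{equation}\label{eq:s3}
U(\rho)\le12D^2\rho^\omega\qquad(0<\rho\le1).
\end{equation}

\emph{Step 4: small coordinates far from their zeros.} Set $\rho=\sqrt r$. By
\eqref{eq:s1} and \eqref{eq:s3}, some $R\in[\rho/2,\rho]$ has
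$V(R)\le40D^3\rho^\omega$. Let $t$ be at distance at least $R$ from the endpoints
of $I$, and let $J=[a,a+R]$ with $a\in[t-2R/3,\,t-R/3]$.

If $\Delta_i(t)>\rho$, then $z_i$ has constant sign on $J$. Choose $s=t\pm R/3\in J$
so that $\mu_i(s-t)z_i(t)\le0$. Since $z_i(s)$ has the sign of $z_i(t)$,
\eqref{eq:cs} gives $|\mu_i|R/3\le|z_i(t)|+\sqrt{R\sigma_i/3}$. Hence
$\mu_i^2\le18z_i(t)^2/R^2+6\sigma_i/R$. For these indices we use
$(z_i')^2\le2(z_i'-\mu_i)^2+2\mu_i^2$, and obtain
\[
\Psi_r(t)\le\sum_{i:\Delta_i(t)\le\rho}z_i'(t)^2+2\|z'(t)-\mu(J)\|^2
+\frac{36r^2}{R^2}+12\Var_J(z').
\]
Average over $a$ and integrate over $t$, using $\Psi_r\le D^2$ near the endpoints:
\[
\int_I\Psi_r\le U(\rho)+6V(R)+\frac{72r^2}{R^2}+12V(R)+2D^2R .
\]
Here $r^2/R^2\le4r$ and $R\le\sqrt r$. So every term is at most an absolute
multiple of $D^3r^{\omega/2}$.
\end{proof}

\section{Proofs and Technical Details for Section~\ref{sec:red}}\label{app:B}
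Convexity of the constraints gives $\beta^{-1}I\preceq H\preceq(\beta+\beta^2)I$.
For every working set $S$,
\begin{equation}\label{eq:Kinv}
\|K_S^{-1}\|\le C .
\end{equation}
Indeed, suppose $Hu+B_S^\top w=b_1$ and $B_Su=b_2$. Write $u=B_S^\dagger b_2+u_0$
with $u_0\in\ker B_S$. Then $\ip{u_0}{Hu_0}=\ip{u_0}{b_1-HB_S^\dagger b_2}$ and
$w=(B_S^\top)^\dagger(b_1-Hu)$. As $\|B_S^\dagger\|\le\beta$, both $u$ and $w$
have norm at most $C(\|b_1\|+\|b_2\|)$.

We use the following theorem of Robinson \cite{robinson}. Suppose a parametric
program has $C^2$ data, and at some KKT pair LICQ holds and the Lagrangian Hessian
is positive definite. Then that pair extends to a Lipschitz family of KKT pairs
for nearby parameters. In our setting KKT pairs are unique, so $(y^*,\lambda^*)$
is locally Lipschitz on $\cX$.

Fix a segment $x(t)=\bar x+tv$, $t\in I$, in $\cX$, with $\|v\|=1$ and $|I|\le2$.
Write $y,\lambda,c,z,F$ for the values of $y^*,\lambda^*,c(\cdot,y^*),z,F$ along
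it. Primes denote derivatives in $t$.

\begin{lemma}\label{lem:sens}
At each interior $t$ where $(y,\lambda)$ is differentiable,
\begin{equation}\label{eq:lin}
Hy'+B^\top\lambda'=-Pv,\qquad c'=By'+Av,\qquad \ip{\lambda'}{c'}=0,
\end{equation}
and $\|y'\|+\|\lambda'\|+\|c'\|\le C$. Moreover, every working set $S$ at $x(t)$
satisfies
\begin{equation}\label{eq:err}
|F'-\ip{\Gamma_S}{v}|\le C\,\|z'_{M(S)}\| .
\end{equation}
\end{lemma}

\begin{proof}
The first two identities follow by differentiating stationarity and the definition
of $c$. A nonnegative function has zero derivative at any interior zero where it
is differentiable. Hence, for $i\in\cI$,
\begin{equation}\label{eq:comp}
z_i\le0\ \Rightarrow\ \lambda_i'=0,\qquad z_i\ge0\ \Rightarrow\ c_i'=0 .
\end{equation}
Also $c_\cE'=0$, and the third identity follows. For $S_0=\{i:c_i=0\}$, the vector
$\lambda'$ vanishes outside $S_0$, and
$K_{S_0}(y',\lambda'_{S_0})=-(Pv,A_{S_0}v)$. Now \eqref{eq:Kinv} bounds the
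derivatives.

Let $(u,w)$ be as in \eqref{eq:gamma}, so that $\|u\|+\|w\|\le C$. By
\eqref{eq:lin},
\[
\ip{\nabla_yf}{y'}=-\ip{u}{Hy'}-\ip{w}{B_Sy'}
=\ip{u}{Pv+B^\top\lambda'}-\ip{w}{c_S'-A_Sv}.
\]
Since $B_Su=0$, it follows that
\[
F'-\ip{\Gamma_S}{v}=\sum_{i\in\cI\setminus S}(Bu)_i\lambda_i'
-\sum_{i\in\cI\cap S}w_ic_i' .
\]
By \eqref{eq:comp}, only indices in $M(S)$ contribute, and for each of them the
derivative shown equals $z_i'$. Cauchy--Schwarz gives \eqref{eq:err}.
\end{proof}

\begin{lemma}\label{lem:window}
The path $z$ satisfies the hypotheses of Lemma~\ref{lem:hole} with $D=C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sens} and Assumption~\ref{ass}, the functions
$y,\lambda,c,z,A,B,H,P$ are $C$-Lipschitz in $t$. Let $J=[a,b]$ and $R=b-a$. Since
$\Var_J(z')\le C$, it suffices to prove \eqref{eq:window} for $R\le1/C$. For such
$R$, constraints outside $\cN(x(a))$ are inactive throughout $J$. So $\lambda'$ is
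supported in $\cN(x(a))$ on $J$.

Let $\tilde y,\tilde\lambda,\tilde c$ denote $y',\lambda',c'$ minus their means
over $J$. Freeze the coefficients of \eqref{eq:lin} at $a$ and subtract the means.
Almost everywhere on $J$,
\[
H\tilde y+B^\top\tilde\lambda=O(R),\qquad \tilde c=B\tilde y+O(R).
\]
By item 4 of Assumption~\ref{ass},
$\|\tilde\lambda\|+\|\tilde c\|\le C(\|\tilde y\|+R)$. Hence
$\Var_J(z')\le C(\Var_J(y')+R)$. The same two equations give
\[
\beta^{-1}\|\tilde y\|^2\le\ip{\tilde y}{H\tilde y}
=-\ip{\tilde\lambda}{\tilde c}+O(R).
\]
Because $\ip{\lambda'}{c'}=0$, the mean of $-\ip{\tilde\lambda}{\tilde c}$ over
$J$ equals
\[
\frac{\ip{\lambda(b)-\lambda(a)}{c(b)-c(a)}}{R^2}
=\sum_{i\in\cI}\frac{z_i^+(b)z_i^-(a)+z_i^+(a)z_i^-(b)}{R^2}
=\sum_{i\in\cI}\frac{(z_i(a)z_i(b))^-}{R^2}.
\]
Combining these estimates proves \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
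Let $\alpha=1/(100D)$, with $D$ from Lemma~\ref{lem:window}. By Rademacher's
theorem, $(y^*,\lambda^*)$ is differentiable almost everywhere. Fix a coordinate
vector $v$. On almost every chord of the ball parallel to $v$, \eqref{eq:err} and
Lemma~\ref{lem:hole} give
\[
\int\max_{S\ r\text{-admissible}}\ip{\Gamma_S-\nabla F}{v}^2\,dt
\le C\int\Psi_r\,dt\le Cr^\alpha .
\]
The chords are indexed by the equatorial $(m-1)$-dimensional ball. The full ball
contains the double cone of height $\delta$ over it, so the ratio of their volumes
is at most $m/(2\delta)$. Apply Fubini's theorem and sum over the $m$ coordinate
vectors.
\end{proof}

\section{Proofs and Technical Details for Section~\ref{sec:fd}}\label{app:C}
Here $x$ is fixed and is often omitted, and $\tau\le1/C$. For line 2 we use the
classical step that linearizes the constraints. Logarithmic gradient complexity
for such steps is known \cite{zl}; we include the short proof that we need.

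\begin{lemma}\label{lem:fwd}
Line 2 can be carried out with $O(\log(1/\tau))$ calls. Moreover,
$\|\hat\lambda-\lambda^*\|\le C\tau^2$, and the set $S$ in line 4 is a
$\tau$-admissible working set.
\end{lemma}

\begin{proof}
Let $\ell=\beta+\beta^2$, a smoothness constant of $\cL(\cdot,\lambda^*)$. Given
$y$, let $y^+$ minimize
\[
\varphi(w)=g(y)+\ip{\nabla g(y)}{w-y}+\tfrac\ell2\|w-y\|^2
\]
subject to $h(y)+Dh(y)(w-y)\le0$ and $e(w)=0$. This takes one call. By convexity,
$y^*$ is feasible for this problem, so
\[
\varphi(y^+)+\tfrac\ell2\|y^+-y^*\|^2\le\varphi(y^*)
\le g(y^*)+\tfrac{\ell-1/\beta}{2}\|y-y^*\|^2 .
\]
On the other hand,
\[
\varphi(y^+)\ge\varphi(y^+)+\ip{\lambda^*}{c(y)+Dc(y)(y^+-y)}
\ge\cL(y^+,\lambda^*)\ge g(y^*).
\]
Thus $\|y^+-y^*\|^2\le(1-\frac1{\beta\ell})\|y-y^*\|^2$. Starting from $0$, it
suffices to take $\lceil2\beta\ell\ln(\beta/\tau^2)\rceil$ steps.

Both $\|c(\hat y)-c(y^*)\|$ and $\|\hat B-B\|$ are at most
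$\beta\tau^2\le1/(4\beta)$. Hence $N$ contains $\cE$ and all active constraints,
$N\subseteq\cN(x)$, and $\hat B_{\cN(x)}$ has full row rank with least singular
value at least $1/(2\beta)$. Before clipping,
\[
\hat\lambda_N-\lambda_N^*=-(\hat B_N^\top)^\dagger\nabla_y\cL(\hat y,\lambda^*)
=O(\tau^2).
\]
Both multipliers vanish outside $N$, and clipping does not increase the error.

Let $\hat z=\hat\lambda_\cI+h(\hat y)$. Then $\hat z_i<0$ for $i\notin N$, so
$S\subseteq N$. For $i\in M(S)$ we have $z_i\hat z_i\le0$, and so
$|z_i|\le|z_i-\hat z_i|$. Therefore
$\|z_{M(S)}\|\le\|z-\hat z\|\le C\tau^2\le\tau$.
\end{proof}

\begin{lemma}\label{lem:bwd}
For any working set $S$, lines 5 and 6 can be carried out with $O(\log(1/\tau))$
calls, and $\|\tilde\nabla F(x)-\Gamma_S(x)\|\le C\tau$.
\end{lemma}

\begin{proof}
Since $\hat\lambda_\cI\ge0$, the function $\phi$ is $\beta^{-1}$-strongly convex
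and $C$-smooth. By Lemma~\ref{lem:fwd},
$\nabla_y\cL(\hat y,\hat\lambda)=O(\tau^2)$, so $\nabla\phi(\hat y)=O(\tau)$. The
minimizer in line 5 is therefore within $C\tau$ of $\hat y$. Projected gradient
descent from $\hat y$ finds $\tilde y$ in $O(\log(1/\tau))$ calls.

Put $s=\tilde y-\hat y$. Then $s$, $\nabla\phi(\tilde y)$ and $\nu$ are $O(\tau)$.
The vector $\nabla\phi(\tilde y)+\hat B_S^\top\nu$ is the projection of
$\nabla\phi(\tilde y)$ onto $\ker\hat B_S$. This projection vanishes at the
minimizer, so it is $O(\tau^2)$ at $\tilde y$. Lipschitz continuity of the second
derivatives gives
\begin{align*}
\nabla_y\cL(\tilde y,\hat\lambda)-\nabla_y\cL(\hat y,\hat\lambda)&=Hs+O(\tau^2),\\
\nabla_x\cL(\tilde y,\hat\lambda)-\nabla_x\cL(\hat y,\hat\lambda)&=P^\top s+O(\tau^2).
\end{align*}
Also $\hat B_Ss=0$, and $\hat A,\hat B,\hat q$ are within $O(\tau^2)$ of
$A,B,\nabla_yf$. Consequently $K_S(s,\nu)=-\tau(\nabla_yf,0)+O(\tau^2)$. By
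\eqref{eq:Kinv}, $(s,\nu)/\tau=(u,w)+O(\tau)$. Substituting into line 6 proves the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:fwd} and~\ref{lem:bwd} give the call count. They also show that
the output is within $C\tau$ of $\Gamma_S(x)$ for a $\tau$-admissible $S$.
Theorem~\ref{thm:robust} with $r=\tau$ then gives \eqref{eq:mse}. Taking
$\tau=(\epsilon^2p\delta/(Cm^2))^{1/\alpha}$ and applying Markov's inequality
completes (a). In (b) we have $M(S)=\emptyset$. So \eqref{eq:err}, applied in every
direction, gives $\Gamma_S(x)=\nabla F(x)$, and Lemma~\ref{lem:bwd} concludes the
proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
Strong convexity makes $s\mapsto y_s$ $\beta^2$-Lipschitz. For $s\in[0,\tau]$, the
set $S_s=\{i:c_i(y_s)=0\}$ therefore lies in $\cN(x)$, and $D_yc_{\cN(x)}(y_s)$ has
full row rank with least singular value at least $1/(2\beta)$. So $\lambda_s$
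exists and vanishes outside $\cN(x)$. On $\cN(x)$ it equals
$-(D_yc_{\cN(x)}(y_s)^\top)^\dagger(\nabla_yg(y_s)+sq)$, which is $C$-Lipschitz in
$s$. The signed margins thus move by at most $C\tau$ in norm, so $S_s$ is
$C\tau$-admissible.

Differentiate the KKT conditions in $s$, as in Lemma~\ref{lem:sens}. For almost
every $s$, the derivative $\dot\lambda_s$ is supported in $S_s$, and
$K_{S_s}(\dot y_s,(\dot\lambda_s)_{S_s})=-(q,0)+O(\tau)$. Hence
\[
\nabla_xf(x,y^*)+\frac{d}{ds}\nabla_x\cL(x,y_s,\lambda_s)=\Gamma_{S_s}(x)+O(\tau).
\]
The estimator is the mean of the left side over $[0,\tau]$. Now apply
Theorem~\ref{thm:robust} with $r=C\tau$.
\end{proof}

\section{Proofs and Technical Details for Section~\ref{sec:low}}
We hide one bit near the minimizer of a random quadratic. Let $n=1000T$. Let $W$
be a symmetric $n\times n$ matrix with independent centered Gaussian entries on
and above the diagonal, of variance $2/n$ on it and $1/n$ above it. Then
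$\Pr(\|W\|>3)\le2e^{-n/4}$ \cite{ds}. Put $Q=I+W/12$, fix a unit vector $b$, and
let $w^*=Q^{-1}b$. The next lemma is a form of the standard logarithmic lower
bound for quadratics. Its proof uses the conditioning argument of \cite{ser}.

\begin{lemma}\label{lem:hit}
Suppose an algorithm adaptively requests $T$ products $Qw$. With probability at
least $0.98$, we have $\|W\|\le3$ and every queried $w$ satisfies
$\|w-w^*\|>\rho:=300^{-T}$.
\end{lemma}

\begin{proof}
Fix the algorithm's random seed. Orthonormalize the queries to obtain
$v_1,\dots,v_T$, adding a new direction whenever a query lies in the span of the
previous ones. Let $V_t$ be the span of $v_1,\dots,v_t$. The event
$G_t=\{\|(Q-I)|_{V_t}\|\le1/4\}$ is determined by the first $t$ products and
contains $\{\|W\|\le3\}$. On $G_t$, let $w_t$ minimize
$\frac12\ip{w}{Qw}-\ip bw$ over $V_t$. The residual $b_t=b-Qw_t$ is orthogonal to
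$V_t$.

Write $v=v_{t+1}$, and let $\bar v\in v+V_t$ satisfy $Q\bar v\perp V_t$. By
symmetry of $Q$, the first $t$ products determine $\bar v$, and
$\|\bar v-v\|\le1/3$ on $G_t$. On $G_{t+1}$,
\[
b_{t+1}=b_t-\frac{\ip{v}{b_t}}{\ip{v}{Q\bar v}}\,Q\bar v,\qquad
\tfrac35\|Q\bar v\|\le\ip{v}{Q\bar v}=\ip{\bar v}{Q\bar v}\le\tfrac32 .
\]
If $|\ip{v}{b_t}|\le\|b_t\|/4$, it follows that $\|b_{t+1}\|\ge\|b_t\|/2$.

Otherwise, condition on the first $t$ products and on $\ip{v}{Wv}$. By orthogonal
invariance and independence of the entries, the projection of $Wv$ onto
$V_{t+1}^\perp$ is $N(0,I/n)$ in dimension $n'=n-t-1\ge n/2$. So, on $G_{t+1}$,
we have $b_{t+1}=\kappa(\mu+\zeta)$, where $\zeta$ is standard Gaussian in that
space, $\kappa$ and $\mu$ are fixed by the conditioning, and
$|\kappa|\ge\|b_t\|/(72\sqrt n)$. Shifting a centered Gaussian cannot increase the
probability of a centered ball (Anderson's inequality). With Chebyshev's
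inequality this gives $\Pr(\|\mu+\zeta\|^2\le n'/4)\le4/n'\le8/n$. Outside that
event, $\|b_{t+1}\|\ge\|b_t\|/210$.

So with probability at least $1-8T/n-2e^{-n/4}\ge0.98$, both $\|W\|\le3$ and
$\|b_T\|\ge210^{-T}$ hold. Finally, $w_T$ is the point of $V_T$ closest to $w^*$
in the $Q$-norm. Hence every $w\in V_T$ has $\|w-w^*\|\ge\frac45\|b_T\|>\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\|W\|>3$, replace $Q$ by $I$. Let $\chi$ be a smooth radial cutoff with a fixed
profile, equal to $1$ near $0$ and supported in the unit ball. Let $\psi$ be a
fixed smooth, compactly supported function with $\psi(t)=t$ on $[-3,3]$. For
$y=(y_0,w)\in\R\times\R^n$ and $\xi\in\{-1,0,1\}$, define
\[
g_\xi(x,y)=\tfrac12\ip{w}{Qw}-\ip bw+\tfrac12y_0^2-x_1y_0
-\xi\gamma\,\chi\Big(\frac{w-w^*}{\rho}\Big)\psi(y_0),\qquad\gamma=c_0\rho^3 .
\]
For a small absolute $c_0\le1$, the derivatives of orders one to three of the last
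term have norm at most $1/4$. In particular, $g_\xi(x,\cdot)$ is
$\frac12$-strongly convex. We use two families of instances.
\begin{enumerate}
\item[(I)] There is no constraint, and $f=-\cos y_0$. Then
$y^*=(x_1+\xi\gamma,\,w^*)$ and $\partial_1F_\xi=\sin(x_1+\xi\gamma)$. For
$|x_1|\le1$, the gradients for $\xi=\pm1$ differ by
$2\sin\gamma\cos x_1\ge\gamma$.
\item[(II)] The constraint is $y_0\le0$, and $f=y_0$. Then
$y^*=(\min\{x_1+\xi\gamma,0\},\,w^*)$. For $|x_1|<\gamma$, the gradients for
$\xi=\pm1$ differ by $1$.
\end{enumerate}
The formulas for $y^*$ follow from the KKT conditions. Both families satisfy
Assumption~\ref{ass} with $\beta=5$.

A call to $g_0$ can be answered with one product $Qw$. By Lemma~\ref{lem:hit}, for
each input $x$ the runs on $g_1$ and $g_{-1}$ with a common seed both coincide with
the run on $g_0$, with probability at least $0.98$. Draw $\xi=\pm1$ uniformly. At
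each $x$, the error is then at least half the distance between the two gradients,
with probability at least $0.49$. Family (II) at $x=0$, averaged over $(W,\xi)$,
proves (b).

For (a), family (I) forces $\gamma\le2\epsilon$, because $p<0.49$. Next,
$\E x_1^2\le\delta^2/m$, so $\Pr(|x_1|\le2\delta/\sqrt m)\ge3/4$. The density of
$|x_1|$ is nonincreasing and $4p\le1$, so
$\Pr(|x_1|<8p\delta/\sqrt m)\ge3p$. If $\gamma\ge8p\delta/\sqrt m$, the failure
probability on family (II) would be at least $0.49\cdot3p>p$. Hence
$\gamma<8p\delta/\sqrt m$. Combining the two bounds,
\[
c_0^3\,300^{-9T}=\gamma^3\le2\epsilon\cdot\frac{64p^2\delta^2}{m}
\le\frac{128\,\epsilon\delta p}{m}.
\]
Taking logarithms proves (a).
\end{proof}

\begin{remark}\label{rem:hess}
The same construction shows that some control on the continuity of $\nabla^2g$ is
needed, even without constraints. Define $\Phi$ by $\Phi(0)=0$ and
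$\Phi'(t)=1+\frac12\sin(\pi t/(2\gamma))$. Replace $\frac12y_0^2$ by an
antiderivative of $\Phi^{-1}$, and take $f=y_0$. Every part of
Assumption~\ref{ass} except the Lipschitz bound on $\nabla^2g$ holds with an
absolute constant, and $F_\xi(x)=\Phi(x_1+\xi\gamma)$. The two gradients differ by
$|\cos(\pi x_1/(2\gamma))|$. For $m=1$, this is at least $1/2$ at $x=0$ and on more
than half of $[-1,1]$, however large $T$ is.
\end{remark}

\end{document}
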